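\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\vex}{vex}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Markov chain games with incomplete information on both sides: the value at all time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-sum repeated games with observed actions in which each player privately observes a finite Markov chain, the two chains being independent and uncontrolled. The value was known to converge in two regimes: for fixed chains (Gensbittel and Renault), and for transition probabilities of the order of the inverse horizon (Cardaliaguet, Rainer, Rosenberg and Vieille). We let the chains and the horizon vary arbitrarily. For given state spaces and payoffs bounded by 1, we prove that the value is a uniformly continuous function of the transition matrices, the inverse horizon, and an unparametrized curve which records the order in which the chains forget their past. It therefore converges along every semi-algebraic family of chains and horizons. The limit is given by a finite recursion, with one non revealing game for each time scale. It follows that the long-run and frequent-action limits commute. Moreover, the maxmin, the minmax and the Mertens--Zamir value of a game with fixed independent states are the values at the three vertices of one continuous function on a triangle. Finally, the first term of the recursion cannot be computed exactly: whether the limit value is zero is undecidable, even with one informed player.
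\end{abstract}

\noindent{\it Key words:} repeated games; incomplete information; Markov chain; singular perturbation; time scales; non revealing game; Mertens--Zamir system.

\section{Introduction}

In the repeated games of Aumann and Maschler \cite{AM}, a player learns a private state at the outset, and must weigh the use of this information against what his actions disclose. When both players are informed, of independent states, three functions compete for the role of long-run value. All are built from the value $u$ of the one-stage game in which nobody uses his information. The maxmin and the minmax of the infinite game are $\cav\vex u$ and $\vex\cav u$, and they may differ \cite{AM}. The values of long finite games converge to a third function $MZ(u)$, the solution of the system of Mertens and Zamir \cite{MZ}.

Renault \cite{R} let the state follow a Markov chain observed by one player, and proved that the uniform value exists (see also Neyman \cite{Ney}). Gensbittel and Renault \cite{GR} treated two independent chains, one for each player. For fixed transition matrices, they showed that the values converge to $MZ(\hat v)$, where $\hat v$ is the limit value of a dynamic game in which the players must conceal their recurrence classes. Cardaliaguet, Rainer, Rosenberg and Vieille \cite{CRRV} took another limit, in which transition probabilities vanish at the same speed as the discount rate. They obtained the solution of a Hamilton--Jacobi equation (see also \cite{Gen,ARS}). The last open question in \cite{GR} asks how the two approaches are related.

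Neither approach covers a game in which one component of a state changes every $10^2$ stages, another every $10^4$ stages, and play lasts $10^6$ stages. Nor can one pass from one result to the other by continuity. The limit value of \cite{GR} is discontinuous in the transition matrices, and the convergence to it is not uniform.

We describe here all asymptotic regimes at once, for independent uncontrolled chains on given finite sets and with observed actions. To two chains and a horizon we associate a compact curve, made of resolvents of the chains. The value is uniformly continuous once this curve is added to the parameters (Theorem \ref{main}). The curve is taken as a set, so what counts is the order in which the players' secrets expire, and not the dates. Theorem \ref{formula} gives the limits. The fastest motion produces the function $\hat v$. Each slower motion turns the current function into a new non revealing value, defined on coarser classes. The motion at the scale of the horizon produces a game of the type studied in \cite{CRRV}.

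The theorem of \cite{GR}, and the convergence in \cite{CRRV} for uncontrolled chains, are the simplest cases. We also find that their two limits commute, and that long horizons give nearly equal values unless a relaxation time lies between them or close to them. If the states of an Aumann--Maschler game are redrawn at small rates, the value tends to the minmax, the maxmin or $MZ(u)$ when the dominant rate is, respectively, that of Player 1, that of Player 2, or the discount rate. Lastly, we address the difficulty of computing $\hat v$, which is stressed in \cite{GR} and visible in the study of Renault's example \cite{HRSV,BQ}. We show that no algorithm decides whether this value is zero.

The decomposition of a Markov chain into time scales is classical \cite{FW,CWSC,Del}. For stochastic games with complete information, Solan \cite{Sol} proved continuity of the value under relative perturbations of the transitions. With one informed player, the effect of persistence was studied by P\k{e}ski and Toikka \cite{PT} and by Lehrer and Shaiderman \cite{LS}. The new difficulty is that fast information carries slow information, since the position of a chain within a class says something about its chance of leaving the class. We take from \cite{R,GR} the idea of concealing classes and playing by blocks, and from \cite{MZ} the method of replying to a known strategy. To these we add a class of constrained games which is stable from one scale to the next, and a device which hides rare transitions.

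Section 2 presents the model and the continuity theorem. Section 3 defines time scales and states the formula for the limit. Section 4 gives examples and outlines the proof. Non revealing games are studied in section 5, and section 6 carries out the induction over scales. Section 7 lists open questions. Section 8 is an appendix with the two remaining proofs.

\section{Model}

The finite state spaces $K$ and $L$ are fixed throughout. Probabilities are row vectors, with the $L^1$-norm. The norm of a matrix is the largest norm of its rows, and $\one$ is a column of ones.

A game is given by finite action sets $I$ and $J$, a payoff $g:K\times L\times I\times J\to[-1,1]$, and two independent Markov chains $(k_t)_{t\ge1}$ and $(l_t)_{t\ge1}$. Their transition matrices are $M$ and $N$, and their initial laws are $p\in\Delta(K)$ and $q\in\Delta(L)$. At stage $t$, Player 1 is told $k_t$ and Player 2 is told $l_t$. They choose $i_t$ and $j_t$ simultaneously, and these actions are announced. The payoff $g(k_t,l_t,i_t,j_t)$ to Player 1 is not announced.

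Fix a probability density $\theta$ on $[0,\infty)$. With {\it horizon} $T\in[1,\infty)$, stage $t$ has weight $\int_{(t-1)/T}^{t/T}\theta$. The density $\one_{[0,1]}$ gives the $T$-stage game, and the density $e^{-x}$ gives the game with discount factor $e^{-1/T}$. The value is denoted $v_T[M,N](p,q)$. We put $v_\infty=\lim_{T\to\infty}v_T$. This limit exists and does not depend on $\theta$ (Example A).

For a function of two variables, $\cav$ is the concave envelope in the first variable and $\vex$ is the convex envelope in the second. If $f$ is continuous on a product of two simplices, the system
\[ w=\cav\min(w,f)=\vex\max(w,f) \]
has a unique continuous solution \cite{MZ,MZ2}, denoted $MZ(f)$.

To deal with periodicity, fix a common multiple $d$ of $1,\dots,\max(|K|,|L|)$. For real $t\ge0$, put
\[ G_t(M)=\Big(\Id+\frac td(\Id-M^d)\Big)^{-1},\qquad G_\infty(M)=\lim_{n\to\infty}M^{dn}. \]
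Thus $G_t(M)=\E[M^{\zeta}]$, where $\zeta/d$ is geometric on $\{0,1,\dots\}$ and $\E\zeta=t$.

\begin{defi}
The forgetting curve of $(M,N,T)$ is the compact set
\[ \mathcal C(M,N,T)=\{(G_t(M),G_t(N),t/T):0\le t\le T\}. \]
For $T=\infty$ it is the Hausdorff limit of these sets, namely
\[ \{(G_t(M),G_t(N),0):t\ge0\}\cup\{(G_\infty(M),G_\infty(N),x):0\le x\le1\}. \]
The distance between $(M,N,T)$ and $(\tilde M,\tilde N,\tilde T)$ is the sum of $\|M-\tilde M\|$, $\|N-\tilde N\|$, $|1/T-1/\tilde T|$ and the Hausdorff distance between the two curves.
\end{defi}

Our main result is the following.

\begin{thm}\label{main}
For every $\eps>0$ there is $\delta>0$, depending only on $\eps,K,L,\theta$, with the following property. If $(M,N,T)$ and $(\tilde M,\tilde N,\tilde T)$, with $T,\tilde T\in[1,\infty]$, are at distance less than $\delta$, then for all $I,J,g$,
\[ \|v_T[M,N]-v_{\tilde T}[\tilde M,\tilde N]\|_\infty\le\eps. \]
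\end{thm}

The set of all triples is totally bounded for this distance. So the value extends continuously to a compactification which is the same for all payoffs.

\begin{cor}\label{cor}
\begin{enumerate}
\item[(a)] Let $z\mapsto(M_z,N_z,T_z)$, $z\in(0,1)$, be semi-algebraic, or definable in an o-minimal expansion of the real field. The choice $T_z\equiv\infty$ is allowed. For every $g$, $v_{T_z}[M_z,N_z]$ converges uniformly as $z\to0$.
\item[(b)] For every $\eps>0$ there is $\delta>0$, depending only on $\eps,K,L,\theta$, such that multiplying $T$ and the transition probabilities by factors in $[1-\delta,1+\delta]$, the matrices remaining stochastic, changes the value by at most $\eps$.
\item[(c)] The conclusion of (a) holds if $1/T_z$ and each transition probability is identically zero or equivalent to some $cz^\gamma$, with its own $c>0$ and $\gamma\ge0$.
\end{enumerate}
\end{cor}

A {\it relaxation time} is a number $1/(1-|\mu|)$, where $\mu$ is an eigenvalue of $M$ or $N$ with $|\mu|<1$. There are at most $|K|+|L|-2$ of them.

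\begin{thm}\label{plateau}
For every $\eps>0$ there is $\Lambda$, depending only on $\eps,K,L,\theta$, such that in every game $\|v_T-v_{\tilde T}\|_\infty\le\eps$ whenever $\Lambda\le T\le\tilde T\le\infty$ and $[T/\Lambda,\Lambda\tilde T]$ contains no relaxation time.
\end{thm}

The constants $\delta$ and $\Lambda$ come from a compactness argument and are not explicit.

\section{Preliminaries and the limit formula}

A {\it reduction} of $K$ to a set of classes $\bar K$ is a pair of stochastic matrices $A$ and $E$, of sizes $K\times\bar K$ and $\bar K\times K$, with $EA=\Id$. The rows $E(c,\cdot)$ then have disjoint supports, and $AE(k,\cdot)=E(c,\cdot)$ whenever $E(c,k)>0$. Reductions of $L$ are written $(A',E')$.

We have $G_\infty(M)=A_1E_1$ for a reduction to the set $K_1$ of recurrence classes of $M^d$. Here $A_1$ gives the absorption probabilities, and the rows of $E_1$ are the invariant laws of the classes. Likewise, if $R$ is the generator of a continuous-time chain, $\lim_{x\to\infty}e^{xR}=A_RE_R$ for a reduction to the recurrence classes of $R$. Given a generator $R_\nu$ on $K_\nu$, let $K_{\nu+1}$ be its set of recurrence classes, and put
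\[ A_{\nu+1}=A_\nu A_{R_\nu},\qquad E_{\nu+1}=E_{R_\nu}E_\nu. \]
In the same way, $N$ and generators $Q_\nu$ define $L_\nu,A'_\nu,E'_\nu$. We write $a_n\ll b_n$ if $a_n/b_n\to0$.

\begin{defi}
Let $(M_n,N_n)\to(M,N)$, and let $T_n\to\infty$ be finite. A hierarchy for this sequence consists of scales $d=t_n^0\ll t_n^1\ll\dots\ll t_n^m=T_n$ and generators $(R_\nu,Q_\nu)_{1\le\nu\le m}$ as above, with $(R_\nu,Q_\nu)\ne(0,0)$ for $\nu<m$, such that
\begin{equation}\label{H}
M_n^{t_n}\to A_\nu e^{xR_\nu}E_\nu,\qquad N_n^{t_n}\to A'_\nu e^{xQ_\nu}E'_\nu
\end{equation}
whenever $t_n\in d\N$, $t_n\gg t_n^{\nu-1}$ and $t_n/t_n^\nu\to x\in[0,\infty)$.
\end{defi}

The next lemma is a sequential form of the reduction procedure of \cite{CWSC,Del}.

\begin{lem}\label{extract}
Every sequence $(M_n,N_n,T_n)$ with finite $T_n\to\infty$ has a subsequence with a hierarchy.
\end{lem}

\begin{proof}
Using block diagonal matrices on the disjoint union of $K$ and $L$, we may treat a single sequence $M_n\to M$. Suppose that the levels below $\nu$ are constructed, with $t_n^{\nu-1}\in d\N$. Then $P_n=M_n^{t_n^{\nu-1}}$ tends to a matrix $P$ whose powers tend to $B=A_\nu E_\nu$. The spectral projection $\Pi_n$ of $P_n$ for the eigenvalues near 1 tends to $B$. Hence $\eps_n=\|(P_n-\Id)\Pi_n\|\to0$.

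Along a subsequence, $\eps_nT_n/t_n^{\nu-1}$ is bounded or tends to infinity. In the first case put $m=\nu$ and $t_n^\nu=T_n$. In the second put $t_n^\nu=\lceil1/\eps_n\rceil t_n^{\nu-1}\ll T_n$. After a further extraction,
\[ (t_n^\nu/t_n^{\nu-1})(P_n-\Id)\Pi_n\to H=BHB, \]
and $\|H\|=1$ in the second case. Let $R_\nu=E_\nu HA_\nu$. The matrix $P_n(\Id-\Pi_n)$ tends to $P-B$, whose spectral radius is less than 1. So if $r_n\to\infty$ and $r_nt_n^{\nu-1}/t_n^\nu\to x$, then $P_n^{r_n}\to e^{xH}B=A_\nu e^{xR_\nu}E_\nu$. In particular $e^{xR_\nu}$ is stochastic for all $x\ge0$, and $R_\nu$ is a generator.

For \eqref{H}, write $t_n=r_nt_n^{\nu-1}+a_n$ with $0\le a_n<t_n^{\nu-1}$. By induction, each limit point of $M_n^{a_n}$ is a power of $M^d$, or has the form $A_\mu e^{yR_\mu}E_\mu$ with $\mu<\nu$. These matrices fix the rows of $E_\nu$, so \eqref{H} follows. A nonzero generator has fewer recurrence classes than states, so the construction stops.
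\end{proof}

We now define the operators which act at one scale. Let $u:\Delta(\bar K)\times\Delta(\bar L)\to[-1,1]$ be continuous, and let $R,Q$ be generators on $\bar K,\bar L$. Take finite sets of {\it labels} $S,S'$, with laws $\alpha\in\Delta(S)$ and $\beta\in\Delta(S')$. The variables are stochastic matrices $X\in\Delta(\bar K)^S$ and $Y\in\Delta(\bar L)^{S'}$, which give one belief for each label. For $h>0$ and $a\in\N$, put $\theta_a=\int_{ah}^{(a+1)h}\theta$. Since $\cav$ and $\vex$ are non expansive, there is a unique sequence $(w_a)_{a\ge0}$ with $\|w_a\|_\infty\to0$ and
\begin{equation}\label{scheme}
w_a=\cav\vex\big[(X,Y)\mapsto\theta_a\,u(\alpha X,\beta Y)+w_{a+1}(Xe^{hR},Ye^{hQ})\big].
\end{equation}
This describes a splitting game (compare \cite{Lar}) in which beliefs drift and the laws of the labels cannot move.

\begin{defi}
When the limits exist, we put
\begin{align*}
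W^\theta[u,R,Q](\alpha,X;\beta,Y)&=\lim_{h\to0}w_0(X,Y),\\
\mathcal N[u,R,Q](\alpha,\beta)&=\lim_{x\to\infty}W^{\one_{[0,1]}}[u,xR,xQ](\alpha,E_R;\beta,E_Q).
\end{align*}
In the second line the labels are the recurrence classes of $R$ and $Q$. With one label for each player, $X$ and $Y$ are probability vectors and we write $W^\theta[u,R,Q](X,Y)$.
\end{defi}

The non revealing limit value $\hat v[M,N,g]$, a function on $\Delta(K_1)\times\Delta(L_1)$, is constructed in Proposition \ref{vhat}.

\begin{thm}\label{formula}
Let $(M_n,N_n,T_n)$ have a hierarchy, and put $u_1=\hat v[M,N,g]$. Then the functions
\[ u_{\nu+1}=\mathcal N[u_\nu,R_\nu,Q_\nu]\quad(1\le\nu<m),\qquad W=W^\theta[u_m,R_m,Q_m] \]
are well defined, and $v_{T_n}[M_n,N_n](p,q)\to W(pA_m,qA'_m)$ uniformly in $(p,q)$. If $R_m=0$ and $Q_m=0$, then $W=MZ(u_m)$.

The same holds for action sets and payoffs $g_n$ depending on $n$, if $\hat v[M,N,g_n]$ converges uniformly and $u_1$ denotes its limit.
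\end{thm}

\section{Examples and overview of the proof}

\noindent{\bf Example A: Fixed chains.} If $(M_n,N_n)=(M,N)$, then $m=1$ and both generators vanish. So $v_T(p,q)\to MZ(\hat v)(pA_1,qA'_1)$ for every $\theta$. For $T$-stage games this is the theorem of \cite{GR}. For discounted games it also follows from \cite{GR} and the Tauberian theorem of Ziliotto \cite{Zil}.

\medskip
In the next two examples the matrices tend to the identity. Then $u_1$ is the value $u(p,q)$ of the matrix game $\sum_{k,l}p^kq^lg(k,l,\cdot,\cdot)$.

\medskip
\noindent{\bf Example B: Frequent actions and patient players.} Let $M=e^{zR}$ and $N=e^{zQ}$, where $z$ is the duration of a stage and $(R,Q)\ne(0,0)$. Discount at rate $r$ per unit of time, so that $\theta(x)=e^{-x}$ and $T=1/(rz)$.

If $z\to0$ with $r$ fixed, the value tends to $W^\theta[u,R/r,Q/r]$. This is the limit studied in \cite{CRRV}. If $r\to0$ with $z$ fixed, we are in Example A. If $z$ and $r$ both tend to 0, in any manner, there is a hierarchy with $m=2$, $t^1=1/z$, and zero generators at the second level. The value then tends to
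\[ MZ\big(\mathcal N[u,R,Q]\big)(pA_R,qA_Q). \]
Hence both iterated limits exist and equal this function. This answers the question of \cite{GR} recalled in the introduction.

\medskip
\noindent{\bf Example C: States which are rarely redrawn.} Assume $|K|,|L|\ge2$, and fix $g$ and the initial laws $p,q$. At each stage, the state of Player 1 is redrawn from $p$ with probability $a$, and that of Player 2 is redrawn from $q$ with probability $b$. Let $v(a,b,r)$ be the value with horizon $1/r\in[1,\infty]$.

\begin{pro}
There is a continuous function $\Phi$ on the triangle $\Delta(\{1,2,3\})$ such that $v(a,b,r)\to\Phi(x)$ when $(a,b,r)\to0$ and $(a,b,r)/(a+b+r)\to x$. Moreover,
\[ \Phi(1,0,0)=\vex\cav u(p,q),\quad\Phi(0,1,0)=\cav\vex u(p,q),\quad\Phi(0,0,1)=MZ(u)(p,q). \]
\end{pro}

\begin{proof}
By the definition of $v_\infty$ we may assume $r>0$. Put $R=\one p-\Id$ and $Q=\one q-\Id$. If $x_3>0$, then $m=1$ with generators $(x_1R/x_3,x_2Q/x_3)$. If $x_3=0<x_1x_2$, then $m=2$ and the limit is the constant $\mathcal N[u,x_1R,x_2Q]$.

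For the two remaining points, consider \eqref{scheme} with Player 1 alone, one label, a payoff $f$, and a generator $yR$ with $y\ge0$. Then $w_0(p)$ is the maximum of $\E\sum_n\theta_nf(p_n)$ over processes such that $\E p_0=p$ and $p_{n+1}$ has conditional mean $e^{-hy}p_n+(1-e^{-hy})p$. Each $p_n$ has mean $p$, so $w_0(p)\le\cav f(p)$. To attain this bound, draw $p_0$ from an optimal splitting of $p$, and redraw from the same law with probability $1-e^{-hy}$ at each step (similar constructions appear in \cite{CRRV,LS}).

Now let $x=(1,0,0)$. The first generators are $(R,0)$. The matrix $Y=\Id$ does not drift and is an extreme point, so $\vex$ has no effect there. Hence $u_2(\beta)=\cav u(p,\beta)$. Along a subsequence, the second level has a single class for Player 1 and a generator $yQ$, $y\ge0$. Whether or not this level is the last, the same computation for Player 2 gives the limit $\vex u_2(q)$. The point $(0,1,0)$ is symmetric. Since the limit exists along every sequence approaching $x$, a diagonal argument shows that $\Phi$ is continuous.
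\end{proof}

If $a,b>0$ and $p,q$ have full support, the game has a uniform value \cite[Example C]{GR}. Following the edge $x_3=0$, we see that every number between the maxmin and the minmax of the game with fixed states is a limit of uniform values of such perturbations.

\subsection*{Overview of the proof}

We prove Theorem \ref{formula} for a larger class of games, in which each player has a label that he must not reveal. Ordinary games have one label. The non revealing game of level $\nu$ has the initial classes in $K_\nu$ and $L_\nu$ as labels. This makes sense although the classes are not closed under $M_n$ and $N_n$.

The induction alternates two steps. Between two consecutive scales, the non revealing value hardly depends on the horizon, because a player can pause and start afresh (Lemma \ref{restart}). At a scale, we cut time into many blocks and compare the game with \eqref{scheme} (Proposition \ref{avg}).

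The second step meets two obstacles. First, the blocks become arbitrarily long. We must bound the gain of an opponent who reveals little, independently of the length of the block (Lemma \ref{repair}). Second, a strategy which conceals the current class may betray a change of class. This is a rare event, but its effect on beliefs has the same order as the drift. The remedy is to act from time to time as though such a change had occurred (Lemma \ref{alarm}).

\section{Non revealing games}

Let $\alpha\in\Delta(S)$, $X\in\Delta(K)^S$, $\beta\in\Delta(S')$ and $Y\in\Delta(L)^{S'}$. Player 1 privately learns a label $s$ drawn from $\alpha$, and his chain starts from the law $X(s,\cdot)$. Independently, the label and chain of Player 2 are drawn using $\beta$ and $Y$. Players may use private random devices.

For a history $\omega=(i_1,j_1,\dots,i_t,j_t)$, let $\rho_s(\omega)$ be the probability that Player 1, with label $s$, plays $i_1,\dots,i_t$ against the fixed sequence $j_1,\dots,j_t$. We call $\rho_s$ his {\it plan}, and define $\rho'_{s'}$ in the same way. Given the labels, $\omega$ has probability $\rho_s(\omega)\rho'_{s'}(\omega)$. Given $\omega$, the private variables of the two players are independent, and the law of those of one player depends only on his own strategy. Any plan can be followed without private information, by simulating the chain.

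\begin{defi}
A strategy is non revealing if its plan is the same for all labels. In the labelled game both players are restricted to such strategies. Its value is denoted $V(\alpha,X;\beta,Y)$.
\end{defi}

With finitely many stages, the non revealing mixed strategies form a nonempty polytope, so the value exists. Truncation extends this to all stage weights of sum at most 1. The value is 1-Lipschitz in the sequence of weights.

\begin{lem}\label{couple}
$V$ is 1-Lipschitz in $\alpha$ and in $\beta$. Let the chains be possibly inhomogeneous. If $X$ and the successive transition matrices $M_{(t)}$ are replaced by $\tilde X$ and $\tilde M_{(t)}$, then $V$ changes by at most $\|X-\tilde X\|+\sum_t\|M_{(t)}-\tilde M_{(t)}\|$. The same holds for Player 2.
\end{lem}

\begin{proof}
The strategy sets do not depend on $\alpha$ and $\beta$, which gives the first claim. Observing either chain, Player 1 can build a virtual copy of the other, stage by stage. He uses a maximal coupling while they agree, and independent draws afterwards. The probability that they ever differ is at most half the stated bound. An optimal strategy applied to the virtual chain keeps its plans, and loses at most twice this probability.
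\end{proof}

Given reductions $(A,E)$ and $(A',E')$, let $U_T(\alpha,\beta)$ be the value $V(\alpha,E;\beta,E')$ of the game with $T$ equally weighted stages. The labels are the classes. Each $U_T$ is 1-Lipschitz.

\begin{lem}\label{restart}
Let $\ell,b$ be positive multiples of $d$. Suppose that $\|M^\ell-AE\|\le\delta$, that $\|EM^t-E\|\le\delta$ for all $t\le T$ in $d\N$, and that the same holds for $N$ with $(A',E')$. Then
\[ \|U_T-U_b\|_\infty\le3\delta+2\ell/b+2(\ell+b)/T. \]
\end{lem}

\begin{proof}
Cut time into cycles, each made of a pause of $\ell$ stages and a block of $b$ stages. Player 1, with label $c$, plays a fixed action outside the complete blocks.

Consider the cycle which starts at stage $t+1$. Given the past and $k_{t+1}$, the first state of the block has law $M^\ell(k_{t+1},\cdot)$. Player 1 couples it maximally with a virtual state of law $E(c,\cdot)$. The state $k_{t+1}$ is outside the support of $E(c,\cdot)$ with probability at most $\delta/2$, so the coupling fails with probability at most $\delta$. During the block, the virtual path follows the true one if the coupling succeeds, and is simulated with $M$ otherwise. Given $c$, the virtual paths of the successive blocks are independent chains started from $E(c,\cdot)$.

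In the block, Player 1 ignores earlier actions. He applies to the virtual path an optimal strategy of the $b$-stage labelled game $(\alpha,E;\beta,E'N^{t+\ell})$. His overall plan $\rho$ is a product of plans which do not depend on $c$, so his strategy is non revealing.

Let Player 2 use a non revealing strategy $\tau$, with plan $\rho'$. The actions before the block and the private variables of Player 2 are jointly independent of $c$ and of the current virtual path. In the $b$-stage game, Player 2 can draw these actions and his own past from their law given his label and current state, and then follow $\tau$. The plan of this strategy is $\omega'\mapsto\sum_\omega\rho(\omega)\rho'(\omega\omega')$ for every label, so it is non revealing. By Lemma \ref{couple}, the expected average payoff of the block is at least $U_b-\delta$ with the virtual states. It is therefore at least $U_b-3\delta$ with the true states.

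The proportion of stages outside complete blocks is at most $\ell/b+(\ell+b)/T$. This gives one inequality, and the other is symmetric.
\end{proof}

\begin{pro}\label{vhat}
For the reductions $(A_1,E_1)$ and $(A'_1,E'_1)$ associated to $M$ and $N$, $U_T$ converges uniformly to a 1-Lipschitz function $\hat v[M,N,g]$. For positive multiples $\ell,b$ of $d$,
\[ \|\hat v-U_b\|_\infty\le3\delta_\ell+2\ell/b,\qquad\delta_\ell=\max\big(\|M^\ell-G_\infty(M)\|,\|N^\ell-G_\infty(N)\|\big). \]
\end{pro}

\begin{proof}
Since $E_1M^d=E_1$ and $E'_1N^d=E'_1$, Lemma \ref{restart} applies for all $T$ with $\delta=\delta_\ell$. As $\delta_\ell\to0$, the sequence $(U_T)$ is Cauchy, and the bound follows.
\end{proof}

For recurrent aperiodic chains, this is the function $\hat v$ of \cite{GR}, written in terms of the weights of the classes.

The next two lemmas concern the game defining $U_b(\alpha,\beta)$. Their constants do not depend on $b$, $I$ or $J$.

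\begin{lem}\label{repair}
Suppose that $\sigma$ guarantees $\gamma$ against non revealing strategies. Let $\tau$ be any strategy of Player 2. Under $(\sigma,\tau)$, let $\beta^+$ be the law of his label given all the actions, and let $D=\E\|\beta^+-\beta\|$. Then the payoff of $(\sigma,\tau)$ is at least $\gamma-4\sqrt D$.
\end{lem}

\begin{proof}
Let $\rho'_e$ be the plan of $\tau$ for label $e$. Put $\bar\rho=\sum_e\beta_e\rho'_e$ and $z_e=\rho'_e/\bar\rho$, and fix $\delta\in(0,1]$. We build a strategy $\tilde\tau$ with plan $\bar\rho$ for every label. Labels of weight zero simply follow $\bar\rho$.

With any other label $e$, Player 2 starts in a faithful mode with probability $1/(1+\delta)$, and in a free mode otherwise. In the faithful mode he draws his action from $\tau$. If this action would make $z_e$ exceed $1+\delta$, he discards it and enters the free mode for good. The probability $f(\omega)$ that he produces his actions in $\omega$ and is still faithful is $\rho'_e(\omega)/(1+\delta)$ if $z_e\le1+\delta$ along $\omega$, and 0 otherwise. Thus $f\le\bar\rho$.

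In the free mode after $\omega$, he plays $j$ with probability proportional to $(\bar\rho-f)(\omega,i,j)$, which does not depend on $i$. If his plan at $\omega$ is $\bar\rho(\omega)$, the mass which plays freely at the next stage is
\[ \bar\rho(\omega)-\sum_jf(\omega,i,j)=\sum_j(\bar\rho-f)(\omega,i,j). \]
By induction his plan is $\bar\rho$, so $\tilde\tau$ is non revealing.

Under $(\sigma,\tau)$, $z_e$ is a martingale with final value $\beta^+_e/\beta_e$. It is the density of the law of the history given $e$. Let $F_e$ be the event that it ever exceeds $1+\delta$. At the first such time, $z_e\le\frac2\delta(z_e-1)^+$. Optional stopping gives
\[ \sum_e\beta_e\P(F_e\mid e)\le\frac2\delta\sum_e\E(\beta_e^+-\beta_e)^+=\frac D\delta. \]
On the plays where the true label $e$ avoids $F_e$, the law under $(\sigma,\tilde\tau)$ is at least $1/(1+\delta)$ times the law under $(\sigma,\tau)$. So the two payoffs differ by at most $2(\delta+D/\delta)$. Take $\delta=\sqrt D$ if $0<D\le1$, and let $\delta\to0$ if $D=0$. For $D>1$ the claim is trivial.
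\end{proof}

Suppose now that a next class $\bar c$ is drawn after stage $b$, with a law depending on $k_b$. Let $P(c,\bar c)$ be its probability given the label $c$. When $P(c,\bar c)>0$, write $\rho_{c\bar c}$ for the plan of Player 1 conditional on $(c,\bar c)$.

\begin{lem}\label{alarm}
For $\eta\in(0,1)$, Player 1 has a non revealing strategy which guarantees $U_b(\alpha,\beta)-2\eta$ in the labelled game, and whose plan $\rho$ has the following property. For complete histories $\omega$ with $\rho(\omega)>0$, the matrix
\[ P^\omega(c,\bar c)=P(c,\bar c)\,\rho_{c\bar c}(\omega)/\rho(\omega) \]
is stochastic and satisfies $\|P^\omega-\Id\|\le|K|^2\|P-\Id\|/\eta$. Against any strategy of Player 2, $\E P^\omega=P$.
\end{lem}

\begin{proof}
Let $\sigma^*$ be optimal, with conditional plans $\rho^*_{c\bar c}$. With probability $1-\eta$, Player 1 uses $\sigma^*$. With probability $\eta$ he raises a false alarm: he picks one of the plans $\rho^*_{c\bar c}$ uniformly and follows it, ignoring his information. This is non revealing and costs at most $2\eta$.

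Let $\mu(\omega)$ be the largest of the numbers $\rho^*_{c\bar c}(\omega)$. Then $\rho_{c\bar c}\le\mu$ and $\rho\ge\eta\mu/|K|^2$. So each entry of $P^\omega$ is at most $|K|^2/\eta$ times that of $P$. The matrix $P^\omega$ is stochastic because $\sum_{\bar c}P(c,\bar c)\rho_{c\bar c}=\rho$. Comparing off-diagonal entries gives the bound. Finally, $\omega$ has probability $\rho(\omega)\bar\rho(\omega)$, where $\bar\rho$ is the average plan of Player 2, and $\sum_\omega\rho_{c\bar c}(\omega)\bar\rho(\omega)=1$.
\end{proof}

By Bayes' rule, under this strategy any prior $x$ on $c$ leads to the posterior $xP^\omega$ on $\bar c$.

Proposition \ref{vhat} allows one to approximate $\hat v$. The next result, proved in the Appendix, rules out an exact computation. By Tarski's theorem, no formula obtained effectively from finitely many semi-algebraic operations, as $\cav u$ is, can give $\hat v$.

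\begin{pro}\label{undec}
Consider games with rational data in which $K$ is part of the input, $L$ is a singleton, and $M=\chi\Id+(1-\chi)\one\pi$, with $0<\chi<1$ and $\pi$ uniform. No algorithm decides whether the constant $v_\infty=\hat v$ is zero.
\end{pro}

\section{From one time scale to the next}

The following proposition is the core of the proof. A superscript $n$ refers to the game $(I_n,J_n,g_n,M_n,N_n)$.

\begin{pro}\label{avg}
Let $1\le T_n^-\ll T_n$. Fix reductions $(A,E)$ and $(A',E')$, generators $R,Q$ on their classes, and a function $u$. Assume that:
\begin{enumerate}
\item[(i)] $M_n^{t_n}\to Ae^{xR}E$ and $N_n^{t_n}\to A'e^{xQ}E'$ whenever $t_n\in d\N$, $t_n\gg T_n^-$ and $t_n/T_n\to x\in[0,\infty)$;
\item[(ii)] $U^n_{t_n}\to u$ uniformly for all integers $t_n$ with $T_n^-\ll t_n\ll T_n$.
\end{enumerate}
Then $W^\theta[u,R,Q]$ exists for every density $\theta$ and all label sets. The values of the labelled games with horizon $T_n$ satisfy, uniformly,
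\[ V^n(\alpha,X;\beta,Y)\to W^\theta[u,R,Q](\alpha,XA;\beta,YA'). \]
With one label for each player and zero generators, $W^\theta[u,0,0]=MZ(u)$.
\end{pro}

The proof is in the Appendix. We now deduce the main results.

\begin{proof}[Proof of Theorem \ref{formula}]
Write $U^{n,\nu}$ for the values associated to the reductions of level $\nu$. We show by induction that $u_\nu$ is defined and that
\begin{equation}\label{ind}
U^{n,\nu}_{t_n}\to u_\nu\quad\text{uniformly whenever }t_n^{\nu-1}\ll t_n\ll t_n^\nu.
\end{equation}
First, for such $t_n$,
\begin{equation}\label{stay}
\max\{\|E_\nu M_n^t-E_\nu\|:t\in d\N,\ t\le t_n\}\to0,
\end{equation}
and likewise for $N_n$. Indeed, if $a_n\le t_n$ is in $d\N$, both $M_n^{dt_n}$ and $M_n^{dt_n+a_n}$ tend to $A_\nu E_\nu$ by \eqref{H}. Hence $A_\nu E_\nu M_n^{a_n}\to A_\nu E_\nu$, and we multiply on the left by $E_\nu$.

Let $\nu=1$ and fix $\ell,b$. By Lemma \ref{couple}, replacing $(M_n,N_n)$ by $(M,N)$ changes $U_b^{n,1}$ by $o(1)$. Lemma \ref{restart}, \eqref{stay} and Proposition \ref{vhat} then give
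\[ \limsup_n\|U^{n,1}_{t_n}-\hat v[M,N,g_n]\|_\infty\le6\delta_\ell+4\ell/b. \]
Letting $b\to\infty$ and then $\ell\to\infty$ proves \eqref{ind}.

Assume \eqref{ind} for some $\nu<m$. Fix $x>1$, and choose multiples of $d$ with $\ell_n\sim\sqrt x\,t_n^\nu$ and $b_n\sim x\,t_n^\nu$. Apply Proposition \ref{avg} with horizon $b_n$, the reductions of level $\nu$, and $(X,Y)=(E_{\nu+1},E'_{\nu+1})$. Since $E_{\nu+1}A_\nu=E_{R_\nu}$, and likewise for Player 2,
\[ U^{n,\nu+1}_{b_n}(\alpha,\beta)\to f_x(\alpha,\beta):=W^{\one_{[0,1]}}[u_\nu,xR_\nu,xQ_\nu](\alpha,E_{R_\nu};\beta,E_{Q_\nu}). \]
For $t_n^\nu\ll t_n\ll t_n^{\nu+1}$, Lemma \ref{restart}, \eqref{H} and \eqref{stay} give
\[ \limsup_n\|U^{n,\nu+1}_{t_n}-f_x\|_\infty\le3\max_{Z\in\{R_\nu,Q_\nu\}}\|e^{\sqrt xZ}-A_ZE_Z\|+2/\sqrt x. \]
The right side tends to 0 as $x\to\infty$. So $f_x$ converges uniformly, its limit is $u_{\nu+1}$ by definition, and \eqref{ind} holds at level $\nu+1$.

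To conclude, apply Proposition \ref{avg} at level $m$, with one label for each player.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Infinite horizons follow from finite ones by passing to the limit. Suppose that two sequences of triples with finite horizons have distance tending to 0, while for some payoffs $g_n$ their values differ by more than $\eps$. We may assume that the matrices of both sequences tend to $(M,N)$.

If $T_n$ has a bounded subsequence, then along a further subsequence both sequences of stage weights converge in $L^1$ to the same limit. Truncation and Lemma \ref{couple} give a contradiction.

Otherwise, by Lemma \ref{extract} and Ascoli's theorem, we may assume that both sequences have hierarchies and that $\hat v[M,N,g_n]$ converges uniformly. Let $t_n\gg t_n^{\nu-1}$ and $t_n/t_n^\nu\to x$. The geometric time defining $G_{t_n}$, divided by $t_n$, converges in law to an exponential variable. So \eqref{H} gives $G_{t_n}(M_n)\to A_\nu(\Id-xR_\nu)^{-1}E_\nu$. The limit points of the curves $\mathcal C(M_n,N_n,T_n)$ therefore form the union of the arc $\{(G_t(M),G_t(N),0):t\ge0\}$ and of $m$ further arcs. The arc of level $\nu$ consists of the points
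\[ \big(A_\nu(\Id-xR_\nu)^{-1}E_\nu,\ A'_\nu(\Id-xQ_\nu)^{-1}E'_\nu,\ y\big), \]
where $x\ge0$ and $y=0$ if $\nu<m$, and $y=x\in[0,1]$ if $\nu=m$. This union is the same for the two sequences.

On the arc of level $\nu$, the ranks of the two matrices add up to $|K_\nu|+|L_\nu|$, which is strictly decreasing in $\nu$. The initial arc has full rank. If level 1 also has full rank, then $M^d$ and $N^d$ are identity matrices, and the initial arc is a single point of the arc of level 1. In all cases the arc of level $\nu$ is identified by its rank.

The two hierarchies have the same first reductions and the same $u_1$. If their reductions and functions agree at level $\nu$, so do their arcs of level $\nu$. The last coordinate tells whether $\nu=m$. If it is, the point with $y=1$ determines $(R_m,Q_m)$. If not, the arc determines $(R_\nu,Q_\nu)$ up to one positive factor, which affects neither the next reductions nor $u_{\nu+1}$. By Theorem \ref{formula} the two sequences of values have the same limit, a contradiction.
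\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) A bounded definable function of $z$ has a limit at 0, by the monotonicity theorem \cite{vdD}. This applies to $M_z$, $N_z$, $1/T_z$, and to the distance from any fixed point to $\mathcal C(M_z,N_z,T_z)$. These distance functions are 1-Lipschitz on a compact set containing all the curves, so they converge uniformly. Hence the curves are Cauchy for the Hausdorff distance, and Theorem \ref{main} applies.

(b) By the matrix-forest theorem \cite{CA}, each entry of $G_t(M)$ is a ratio of two polynomials in the numbers $tM^d(k,k')$, $k\ne k'$, with nonnegative coefficients and degree less than $|K|$. So the perturbation multiplies each entry of $G_{xT}(M)$ by $1+O(\delta)$, uniformly in $x$, $T$ and $M$. The same holds for $N$, and the two triples are at distance $O(\delta)$. The case $T=\infty$ follows in the limit.

(c) Replace the data by their equivalents and normalize the rows. The resulting family is definable in the real exponential field, which is o-minimal \cite{Wil}. Now combine (a) and (b).
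\end{proof}

\begin{proof}[Proof of Theorem \ref{plateau}]
It suffices to treat finite horizons. Take a counterexample for each $\Lambda=n$. Extract a subsequence along which $(M_n,N_n,\tilde T_n)$ has a hierarchy and $\hat v[M,N,g_n]$ converges. A nonzero generator has negative trace. So if $(R_\nu,Q_\nu)\ne(0,0)$, one of the limits in \eqref{H} for $x=1$ has an eigenvalue of modulus in $(0,1)$. By continuity of eigenvalues, some relaxation time then has the same order as $t_n^\nu$.

It follows that $R_m$ and $Q_m$ vanish and that $t_n^{m-1}\ll T_n$. Replacing the last scale by $T_n$ gives a hierarchy for $(M_n,N_n,T_n)$ with the same generators. By Theorem \ref{formula} the two values have the same limit, a contradiction.
\end{proof}

\section{Open Questions}

We do not know whether the value is H\"older continuous for the distance of section 2. A quantitative form of Theorem \ref{main} would also lead to algorithms whose cost does not grow with the relaxation times.

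The forgetting curve is sufficient, but it contains more than is needed. For instance, the value does not see how quickly a transient state is left, if this happens long before the horizon. It would be interesting to describe the smallest compactification to which all values extend.

In \cite{CRRV} the players may control their transition rates. Our couplings use in an essential way that the chains are uncontrolled and independent, and we say nothing about games without these properties. One may also ask for a version of Theorem \ref{formula} in which the transition probabilities decrease with the stage, as in simulated annealing.

\section{Appendix}

\subsection{Proof of Proposition \ref{avg}}

The proof has six parts.

\medskip
\noindent(1) {\it Simplifications.} The function $u$ is 1-Lipschitz by (ii). Both $V^n$ and $w_0$ are 1-Lipschitz in $\theta$, for the $L^1$-norm, and in $(\alpha,\beta)$. We may therefore assume that $\theta$ is continuous with compact support, and that $\alpha$ and $\beta$ have full support. By Lemma \ref{couple}, pointwise convergence is enough.

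Fix $h,\eta\in(0,1)$. Let $(\bar w_a)$ be defined as in \eqref{scheme}, with $\vex\cav$ in place of $\cav\vex$. Envelopes on polytopes preserve continuity (see \cite[Theorem 10.2]{Roc}), so all these functions are continuous. Since $\cav$ preserves convexity in the second variable, $\cav\vex f\le\vex\cav f$ for all $f$. Hence $w_0\le\bar w_0$.

Below, $C$ and the constants in $O(\cdot)$ do not depend on $n,h,\eta$. The terms $o(1)$ vanish as $n\to\infty$ with $h,\eta$ fixed. All bounds are uniform in the strategy of Player 2.

\medskip
\noindent(2) {\it Reduction to a game played by blocks.} Choose $\ell=\ell_n\in d\N$ with $T_n^-\ll\ell\ll T_n$. By (i),
\[ \delta_n=\|M_n^\ell-AE\|+\|N_n^\ell-A'E'\|\to0. \]
Next choose $b=b_n\in d\N$ and put $\kappa=(\ell+b)/T_n$. By (i) and a diagonal argument, we can let $\kappa\to0$ so slowly that $\ell\ll b$, $\delta_n\ll\kappa$, and
\begin{equation}\label{P}
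P:=EM_n^bA=\Id+\kappa R+o(\kappa),\qquad P':=E'N_n^bA'=\Id+\kappa Q+o(\kappa).
\end{equation}
Cut time into cycles, each made of a pause of $\ell$ stages and a block of $b$ stages. Only $O(1/\kappa)$ cycles matter. Give the pauses weight 0, and spread the weight $\lambda_r=\int_{r\kappa}^{(r+1)\kappa}\theta$ evenly over block $r\ge0$. This changes the value by $o(1)$.

The pauses can now be deleted without changing the value. Indeed, let Player 1 use an optimal strategy of the game without pauses, playing a fixed action in the pauses and ignoring them. Any non revealing reply can be imitated in the game without pauses. Player 2 draws his missing states from their conditional law and simulates his actions in the pause. This gives the same payoff. The new plan is the old one summed over the simulated actions, so it is non revealing. The same argument applies with the players exchanged.

After this deletion, the chain of Player 1 starts from $XM_n^\ell$ and moves between blocks by $M_n^{\ell+1}$. Replace these matrices by $XAE$ and $M_nAE$, and do the same for Player 2. By Lemma \ref{couple} the value changes by $O(\delta_n/\kappa)=o(1)$.

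In the resulting {\it block game}, Player 1 learns a class $c_r$ at the start of block $r$. Given $c_r$ and the past, his states in the block form a chain with matrix $M_n$ started from $E(c_r,\cdot)$. The next class is drawn from a law depending on the last state. So $(c_r)$ is a Markov chain with matrix $P$, started from $XA$. The classes $(e_r)$ of Player 2 have matrix $P'$ and start from $YA'$.

\medskip
\noindent(3) {\it A reply of Player 1.} Fix a non revealing strategy $\tau$ of Player 2 in the block game. Player 1 will hold a private lottery at the start of each block $r_a=\lceil ah/\kappa\rceil$, $a\in\N$. Let $\mathcal G_r$ be generated by the actions before block $r$ and the lotteries up to and including the start of that block.

Let $X_r(s,\cdot)$ be the law of $c_r$ given $\mathcal G_r$ and the label $s$, and let $X_r^-$ be the same matrix before the lottery of block $r$, if there is one. Let $Y_r(s',\cdot)$ be the law of $e_r$ given $\mathcal G_r$ and $s'$. It is computed from $\tau$ and the past actions, and is chosen arbitrarily after histories excluded by $\tau$. Put $p_r=\alpha X_r$ and $q_r=\beta Y_r$.

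At block $r=r_a$, consider
\[ F_a(Z,Z')=\theta_a\,u(\alpha Z,\beta Z')+\bar w_{a+1}(Ze^{hR},Z'e^{hQ}). \]
Player 1 chooses a finite convex combination $X_r^-=\sum_z\gamma_zZ^z$ such that
\begin{equation}\label{split}
\sum_z\gamma_zF_a(Z^z,Y_r)=\cav F_a(X_r^-,Y_r)\ge\bar w_a(X_r^-,Y_r).
\end{equation}
He draws $z$ with probability $\gamma_zZ^z(s,c_r)/X_r^-(s,c_r)$. Then $X_r=Z^z$, and $z$ has law $\gamma$ for every label $s$.

Within each block $r$, he uses the strategy of Lemma \ref{alarm} for $U^n_b(p_r,q_r)$, with $c_r$ as his label. The laws of the lotteries and the plans in the blocks depend only on past actions and lotteries. So the whole strategy is non revealing. As $\tau$ is non revealing too, each $\mathcal G_r$ is independent of $(s,s')$. Hence $p_r$ and $q_r$ are the laws of $c_r$ and $e_r$ given $\mathcal G_r$.

\medskip
\noindent(4) {\it The evolution of beliefs.} If $\omega$ is the history of block $r$, then $X_{r+1}^-=X_rP^\omega$. By Lemma \ref{alarm} and \eqref{P}, $\xi_r=X_{r+1}^--X_rP$ has conditional mean 0 and norm $O(\kappa/\eta)$. For $r_a<r\le r_{a+1}$,
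\[ X_r^-=X_{r_a}P^{r-r_a}+\sum_{r_a\le i<r}\xi_iP^{r-1-i}. \]
The sum has $O(1/\kappa)$ orthogonal terms, so its expected norm is $O(\sqrt\kappa/\eta)=o(1)$. With \eqref{P}, this gives
\begin{equation}\label{X}
\E\|X_{r_{a+1}}^--X_{r_a}e^{hR}\|=o(1),\qquad\E\|p_r-p_{r_a}\|\le Ch+o(1)\quad(r_a\le r<r_{a+1}).
\end{equation}
Since $\mathcal G_{r+1}$ is independent of $s'$, we have $\E[Y_{r+1}\mid\mathcal G_r]=Y_rP'$. Therefore
\begin{equation}\label{Y}
\E[Y_{r_{a+1}}\mid\mathcal G_{r_a}]=Y_{r_a}e^{hQ}+o(1).
\end{equation}
It also follows that $\mu_r=q_r-\sum_{i<r}q_i(P'-\Id)$ is a martingale, bounded by a constant on the $O(1/\kappa)$ blocks considered. Its increments are orthogonal, so
\begin{equation}\label{var}
\sum_r\E\|\mu_{r+1}-\mu_r\|^2\le C,\qquad\sum_a\E\|\mu_{r_{a+1}}-\mu_{r_a}\|^2\le C.
\end{equation}

\medskip
\noindent(5) {\it The payoff.} Condition on $\mathcal G_r$. Given $e_r$, the private past of Player 2 is independent of his states in block $r$ and of the private variables of Player 1. It acts as a random device. So $\tau$ induces a strategy, possibly revealing, in the $b$-stage game with labels $c_r,e_r$. Let $q_r^+$ be the law of $e_r$ given $\mathcal G_{r+1}$, and let $D_r=\E[\|q_r^+-q_r\|\mid\mathcal G_r]$. By Lemmas \ref{repair} and \ref{alarm}, the conditional average payoff of the block is at least
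\[ U_b^n(p_r,q_r)-2\eta-4\sqrt{D_r}. \]
Now $\E\|q_r^+-q_{r+1}\|\le2\P(e_r\ne e_{r+1})=O(\kappa)$, so $\E D_r\le\E\|\mu_{r+1}-\mu_r\|+O(\kappa)$. As $\lambda_r=O(\kappa)$, the Cauchy--Schwarz inequality and \eqref{var} give $\sum_r\lambda_r\E D_r=O(\sqrt\kappa)$. Hence $\sum_r\lambda_r\E\sqrt{D_r}=o(1)$. By (ii), the total payoff is at least
\[ \sum_r\lambda_r\E u(p_r,q_r)-2\eta-o(1). \]

For $r_a\le r<r_{a+1}$ we have $\E\|q_r-q_{r_a}\|\le\E\|\mu_{r_{a+1}}-\mu_{r_a}\|+Ch$. These blocks have total weight $\theta_a+o(1)$, and $\theta_a=O(h)$. Using \eqref{X}, \eqref{var} and Cauchy--Schwarz again, the total payoff is at least
\begin{equation}\label{pay}
\sum_a\theta_a\E u(p_{r_a},q_{r_a})-C\sqrt h-2\eta-o(1).
\end{equation}
The function $\bar w_{a+1}$ is uniformly continuous, and convex in its second variable. By \eqref{X}, \eqref{Y} and Jensen's inequality,
\[ \E\bar w_{a+1}(X_{r_{a+1}}^-,Y_{r_{a+1}})\ge\E\bar w_{a+1}(X_{r_a}e^{hR},Y_{r_a}e^{hQ})-o(1). \]
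Together with \eqref{split}, this yields
\[ \theta_a\E u(p_{r_a},q_{r_a})+\E\bar w_{a+1}(X_{r_{a+1}}^-,Y_{r_{a+1}})\ge\E\bar w_a(X_{r_a}^-,Y_{r_a})-o(1). \]
The number of relevant indices $a$ does not depend on $n$. Adding these inequalities, we find that the sum in \eqref{pay} is at least $\bar w_0(XA,YA')-o(1)$.

\medskip
\noindent(6) {\it Conclusion.} The block game has a value, and $\tau$ and $\eta$ were arbitrary. So $\liminf_nV^n\ge\bar w_0-C\sqrt h$, with $\bar w_0$ evaluated at $(XA,YA')$. Exchanging the players gives $\limsup_nV^n\le w_0+C\sqrt h$. Since $w_0\le\bar w_0$ and $h$ is arbitrary, $V^n$ converges, and both $w_0$ and $\bar w_0$ tend to its limit as $h\to0$. Every stochastic matrix $Z$ from labels to classes equals $(ZE)A$, so $W^\theta[u,R,Q]$ is defined everywhere.

Finally, suppose that the generators vanish and that each player has one label. Put $f=MZ(u)$ and $\Theta_a=\sum_{i\ge a}\theta_i$. Backward induction gives
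\[ w_a\le\Theta_a\cav\vex\max(u,f)=\Theta_af,\qquad\bar w_a\ge\Theta_a\vex\cav\min(u,f)=\Theta_af. \]
So the common limit of $w_0$ and $\bar w_0$ is $f$. \qed

\subsection{Proof of Proposition \ref{undec}}

We use the undecidability of the emptiness problem for probabilistic automata \cite{Paz}. An instance consists of rational stochastic $n\times n$ matrices $P_1,\dots,P_r$, a rational probability vector $\xi$, a column $\phi\in\{0,1\}^n$ and a rational $\gamma\in(0,1)$. No algorithm decides whether some word $w=a_1\cdots a_t$ satisfies $\xi P_w\phi>\gamma$, where $P_w=P_{a_1}\cdots P_{a_t}$.

Take $|K|=2n$, $I=\{0\}\cup(\{1,\dots,r,*\}\times\{+,-\})$ and $\chi=1/|I|$. For a row vector $x\in\mathbb R^n$, put
\[ F_0(x)=x,\qquad F_{a,\pm}(x)=\pm xP_a,\qquad F_{*,\pm}(x)=\pm\xi,\qquad\iota(x)=\frac{\chi}{2n}(x,-x)\in\mathbb R^K. \]
If $\|x\|\le1$, the formula $z_x(\cdot,i)=\chi\pi+\iota(F_i(x))$ defines a probability on $K\times I$, with marginal $\pi+\iota(x)$ on $K$. Suppose that the state and the action of Player 1 have conditional law $z_x$ given past actions. Then each action $i$ has probability $\chi$, and leads to the belief $\pi+\iota(F_i(x))$ on the next state.

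The set $Z=\{z_x:\|x\|\le1,\ |x\phi|\le\gamma\}$ is a rational polytope. We can compute finitely many rational vectors $g_j\in[-1,1]^{K\times I}$, one of them zero, such that a probability $z$ lies in $Z$ if and only if $\langle g_j,z\rangle\ge0$ for all $j$. Let the indices $j$ be the actions of Player 2, with payoff $g_j(k,i)$. We use $T$-stage values, starting from $\pi$. They are at most 0.

Suppose that no word exceeds $\gamma$. At the belief $\pi+\iota(x)$, Player 1 plays so as to induce $z_x$. Starting from $x=0$, only $0$ and the vectors $\pm\xi P_w$ occur. So $z_x$ always lies in $Z$, and $v_T(\pi)=0$ for all $T$.

Suppose now that $w=a_1\cdots a_t$ exceeds $\gamma$, and let $T=t+2$. Assume that some strategy of Player 1 guarantees 0 in $T$ stages. Let Player 2 minimize the conditional expected stage payoff after each history. These conditional payoffs are all at most 0, so they all vanish. Hence, after each history of positive probability, the conditional law of the state and the action lies in $Z$. The actions $(*,+),(a_1,+),\dots,(a_t,+)$ then have positive probability, and lead to the belief $\pi+\iota(\xi P_w)$. No element of $Z$ has this marginal, a contradiction.

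Thus $v_T(\pi)<0$. Since $\pi$ is invariant, Player 2 can repeat an optimal $T$-stage strategy, forgetting the past each time. So $v_\infty\le v_T(\pi)<0$. The limit value is therefore zero if and only if no word exceeds $\gamma$. \qed

\end{document}
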